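# Plant-Independent Iteration Bounds for Time-Distributed Linear Model Predictive Control with Bounded Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iteration bounds for first-order Model Predictive Control (MPC) normally depend on the plant through condition numbers, multiplier bounds, or closed-loop gains. This paper removes that dependence for linear MPC with positive definite weights and bounded polyhedral state and input constraints. Using the Closed-Loop Paradigm and a primal-dual method with multiplicative dual steps, we construct a time-distributed controller that replans at doubling intervals. Without disturbances, it steers every feasible state to the origin, meets the constraints to relative tolerance $\delta$, and incurs at most $1+\delta$ times the optimal value of the MPC problem. Up to logarithms, it needs $O(\kappa n^3/\delta)$ iterations per sample, where $n$ is the state dimension and $\kappa$ depends only on the weights and the constraint set. The same number works for every stabilizable plant and every horizon, although the cost of an iteration depends on the problem size. A finite-horizon variant that replans at every sample is input-to-state stable and needs a budget logarithmic in the number of constraints. An example shows that the Euclidean regularized primal-dual gradient method can need a regularization exponentially small in $n$.**

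***Index Terms*— Predictive control, Optimization, Computational complexity, Stability analysis, Real-time systems**

## I. Introduction

Time-distributed Optimization (TDO) implements MPC by allowing the solver a fixed number of iterations per sample [2], [3]. Its central design question is how large that number must be.

Skibik and Nicotra [1] studied this question for state and input constraints using a regularized primal-dual gradient method. On an inverted pendulum, meeting the constraints to within 1% took $5\cdot10^7$ iterations per sample. It took 2500 after prestabilization with the Linear Quadratic Regulator (LQR), a device known as the Closed-Loop Paradigm (CLP) [4]. They proposed further study of the CLP and of separate primal and dual step sizes. Their experiment raises a general question: once the CLP is used, must the iteration budget depend on the plant at all?

The first-order certificates known to us do depend on it, through a Hessian condition number [5], a bound on the optimal multipliers [6], or a small-gain condition [1]–[3]. The bounds in [7], [8] are independent of the horizon but involve the plant's frequency response. Interior-point certificates can be independent of the data [9], but they grow with the square root of the problem size and require a new factorization at every iteration. Anytime schemes [10], [11] are stable for every budget, but need a suitable initial input sequence to meet the constraints.

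This paper shows that, for bounded constraints and positive definite weights, the nominal budget need depend on neither the plant matrices nor the horizon (Theorem 2). The result holds on the whole feasible set, with no feasible initial guess and no constraint qualification. The proof has three steps.

1. We give a single-loop primal-dual method whose complexity is governed by row sums and involves no multiplier bound. It adapts Sherman's area-convex regularization [12], in the form used in [13], from games on a simplex to quadratic programs.
2. We show that the CLP bounds these row sums in terms of $n$ and $\kappa$ alone. This rests on the peak-gain inequality of Boyd and Doyle [14]. Pairing a maximum-norm preconditioner with such a solver follows the approach to network flows in [12].
3. We prove that every plant has a look-ahead length, bounded independently of its matrices, beyond which constraints can be ignored at a small loss. Distributing the iterations over time makes these losses summable.

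### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean, spectral, or $\ell_2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^TPx$. The extreme eigenvalues of $P$ are $\lambda^\pm(P)$. The all-ones vector is $\mathbf 1$, the positive part is $[\cdot]_+$, and $\Pi$ is the projection onto the unit ball. Inequalities, exponentials, powers, and juxtaposed products of vectors act entrywise. Arithmetic is exact.

## II. Problem Setting

Consider the plant and constraints

$$x_{k+1}=Ax_k+Bu_k,\qquad Cx_k+Du_k\le \mathbf 1, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p$ constraint rows. The stage cost is $\|x\|_Q^2+\|u\|_R^2$.

**Assumption 1.** *The polyhedron $\{(x,u):Cx+Du\le\mathbf 1\}$ is bounded.*

**Assumption 2.** *$Q$ and $R$ are positive definite and $(A,B)$ is stabilizable.*

With $y=(Q^{1/2}x,R^{1/2}u)$, the stage cost is $\|y\|^2$ and the constraint set becomes $\mathcal Y=\{y:c_j^Ty\le1,\ j=1,\dots,p\}$. Scale $Q$ and $R$ by a common factor so that $\max_j\|c_j\|=1$. Then $\mathcal Y$ contains the unit ball. Define

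$$\kappa=\max_{y\in\mathcal Y}\|y\|,\qquad \gamma=2n+1,\qquad \beta=\gamma\kappa,\qquad \rho=\gamma^2\kappa. \tag{2}$$

These constants do not involve the entries of $A$ or $B$. For a symmetric box with each variable weighted by its inverse squared bound, $\kappa=\sqrt{n+m}$.

Let $P\succ0$ be the stabilizing solution of the Riccati equation, $\Sigma=R+B^TPB$, and $K=\Sigma^{-1}B^TPA$. The CLP sets

$$u_k=-Kx_k+\Sigma^{-1/2}w_k. \tag{3}$$

Completing the square gives

$$\|x_{k+1}\|_P^2+\|y_k\|^2=\|x_k\|_P^2+\|w_k\|^2. \tag{4}$$

For $N\in\{1,2,\dots,\infty\}$, an *$N$-plan* is a square-summable sequence $w$ with $w_i=0$ for $i\ge N$. Let $y_i(x,w)$ be the output it produces from the state $x$. The plan is *admissible for $x$* if $y_i(x,w)\in\mathcal Y$ for all $i\ge0$. Since $A-BK$ is Schur, summing (4) shows that the optimal control problem is

$$J_N(x)=\min\{\|x\|_P^2+\|w\|^2:\ w\text{ is an }N\text{-plan admissible for }x\}. \tag{5}$$

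Its set of feasible states is denoted $\Gamma_N$.

For finite $N$, (5) is the problem in [1] with the largest LQR terminal set. That set is determined by finitely many stages, say $t^*$ [15]. Put $N_c=N+t^*$. By homogeneity, for every $N$-plan and every $h>0$,

$$y_i\in h\mathcal Y\ \ \forall i<N_c\quad\Longrightarrow\quad y_i\in h\mathcal Y\ \ \forall i\ge0. \tag{6}$$

Thus (5) is a Quadratic Program (QP) with $mN$ variables and $pN_c$ rows. For $N=\infty$ it is the constrained LQR problem, and $\Gamma_\infty$ contains every state that can be admissibly steered to the origin.

## III. Optimization Strategy

### A. Optimization Algorithm

Consider first a general QP

$$\min_{\omega\in\Omega}\ f(\omega)=\tfrac12\sum_i\theta_i\|\omega_i\|^2\quad\text{s.t.}\quad g(\omega)=E\omega+b\le0, \tag{7}$$

where $\theta_i>0$, $\Omega=\{\omega:\|\omega_i\|\le1\ \forall i\}$, and $E$ has $q$ rows with blocks $E_{ji}\in\mathbb R^{1\times m}$. Define $\bar E_{ji}=\|E_{ji}\|$ and $\psi_j(\omega)=\frac12\sum_i\bar E_{ji}\|\omega_i\|^2$.

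Set $\alpha=1/20$, $\omega^{-1}=\omega^0=0$, and $\lambda^0=\mathbf 1/q$. Write $g^t=g(\omega^t)$, $\psi^t=\psi(\omega^t)$, and $a^t=\bar E^T\lambda^t$. For $t=1,\dots,\ell$, iterate

$$\lambda^t=\lambda^{t-1}\exp\!\big(\alpha[2g^{t-1}-g^{t-2}-\psi^{t-1}+\psi^{t-2}]\big), \tag{8a}$$

$$\omega_i^t=\Pi\!\left(\frac{a_i^{t-1}\omega_i^{t-1}-(E^T\lambda^t)_i}{\theta_i+a_i^t}\right). \tag{8b}$$

The output is $\bar\omega=\ell^{-1}\sum_{t=1}^\ell\omega^t$. An iteration uses one product with each of $E$, $E^T$, $\bar E$, and $\bar E^T$. The dual step is an optimistic [16] exponential multiplier [17] update. The function $\lambda^T\psi(\omega)$ is the coupling regularizer of [12], [13], and it gives each stage its own primal step size.

**Theorem 1.** *Suppose that $\bar E\mathbf 1\le\mathbf 1$, that $|g_j|\le5/2$ on $\Omega$ for all $j$, and that $\omega^*$ is feasible for (7). Then*

$$f(\bar\omega)\le f(\omega^*)+\frac{20}{\ell},\qquad \max_jg_j(\bar\omega)\le\frac{20}{\ell}\ln\frac{q\,(20+\ell f(\omega^*))}{18}.$$

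*Proof:* Define

$$\pi^t=\psi^t-\psi^{t-1},\qquad e^t=g^t-g^{t-1}-\pi^t,\qquad S_j^t=\sum_i\bar E_{ji}\|\omega_i^t-\omega_i^{t-1}\|^2.$$

Both $|\pi_j^t|$ and $|g_j^t-g_j^{t-1}|$ are at most $\sum_i\bar E_{ji}\|\omega_i^t-\omega_i^{t-1}\|$. The Cauchy–Schwarz inequality and $0\le\psi_j\le1/2$ therefore give

$$|\pi^t|\le\sqrt{S^t},\qquad |e^t|\le2\sqrt{S^t},\qquad |e_j^t|\le5/2. \tag{9}$$

*Primal step.* The point $\omega^t$ minimizes

$$f(\omega)+\langle\lambda^t,g(\omega)\rangle+\sum_i\Big(\tfrac12a_i^t\|\omega_i\|^2-a_i^{t-1}\langle\omega_i^{t-1},\omega_i\rangle\Big)$$

over $\Omega$. Let $Z_t=\sum_ia_i^t\langle\omega_i^t,\omega_i^*-\omega_i^t\rangle$. Optimality, convexity, and $g(\omega^*)\le0$ yield

$$\begin{aligned}f(\omega^t)-f(\omega^*)+\langle\lambda^t,g^t\rangle&\le\sum_i\langle a_i^t\omega_i^t-a_i^{t-1}\omega_i^{t-1},\omega_i^*-\omega_i^t\rangle\\&=Z_t-Z_{t-1}+\langle\lambda^{t-1},\pi^t-\tfrac12S^t\rangle.\end{aligned} \tag{10}$$

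The equality uses $2\langle v,v'-v\rangle=\|v'\|^2-\|v\|^2-\|v'-v\|^2$.

*Dual step.* Let $\nu^t=\lambda^t\exp(\alpha e^t)$. The bracket in (8a) equals $g^{t-1}+e^{t-1}$, so $\nu^0=\lambda^0$ and $\nu^{t-1}=\lambda^t\exp(-\alpha g^{t-1})$. For $|z|\le1/8$ we have $0.4z^2\le\exp(z)-1-z\le0.6z^2$. Hence

$$20(\nu^t-\nu^{t-1})\le\lambda^t\big[g^t-\pi^t+2.4\alpha S^t-0.4\alpha(g^{t-1})^2\big]. \tag{11}$$

*Coupling.* The exponent in (8a) has modulus at most $1/4$, so consecutive multipliers differ by a factor of at most $1.3$. By (9) and Young's inequality,

$$\begin{aligned}(\lambda^{t-1}-\lambda^t)\pi^t&\le1.3\alpha\lambda^t\big(|g^{t-1}|+2\sqrt{S^{t-1}}\big)\sqrt{S^t}\\&\le\alpha\lambda^t\big[0.4(g^{t-1})^2+2.4S^t+1.3S^{t-1}\big].\end{aligned} \tag{12}$$

Put $X_t=\langle\lambda^t,S^t\rangle\ge0$. Sum (11) and (12) over the rows and add (10) to obtain

$$\begin{aligned}&20\langle\mathbf 1,\nu^t-\nu^{t-1}\rangle+f(\omega^t)-f(\omega^*)-(Z_t-Z_{t-1})\\&\qquad\le(4.8\alpha-1/2.6)X_t+1.69\alpha X_{t-1}\le0.1(X_{t-1}-X_t).\end{aligned}$$

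We have $X_0=Z_0=0$ and $Z_\ell\le\frac14\langle\mathbf 1,\lambda^\ell\rangle\le\langle\mathbf 1,\nu^\ell\rangle$. Summing over $t$ and using convexity of $f$ gives

$$19\langle\mathbf 1,\nu^\ell\rangle+\ell\big(f(\bar\omega)-f(\omega^*)\big)\le20.$$

This proves the first claim. Moreover, $\nu^t=\nu^{t-1}\exp(\alpha[g^t-\pi^t])$, so $\nu_j^\ell=q^{-1}\exp(\alpha[\ell g_j(\bar\omega)-\psi_j^\ell])$. The second claim follows from $f\ge0$ and $19\exp(-1/40)>18$. ∎

### B. Closed-Loop Paradigm

We now put (5) in the form (7) with a scaling that is independent of $(A,B)$. In the coordinates $\xi=P^{1/2}x$, write the prestabilized plant as

$$\begin{bmatrix}\xi_{i+1}\\y_i\end{bmatrix}=U\begin{bmatrix}\xi_i\\w_i\end{bmatrix},\qquad U=\begin{bmatrix}\hat A&\hat B\\\hat C&\hat D\end{bmatrix}.$$

By (4), $U^TU=I$. With $G_0=\hat D$ and $G_k=\hat C\hat A^{k-1}\hat B$,

$$y_i(x,w)=y_i(x,0)+\sum_{k=0}^iG_kw_{i-k}. \tag{13}$$

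Let $\varphi(k)=\|\hat A^k\|_F^2$ and $r_k=\varphi(k)-\varphi(k+1)$. The bound $\sum_k\|G_k\|\le\gamma$ below is the Boyd–Doyle inequality [14] for this system. We include a proof because the monotone envelope is needed later.

**Lemma 1.** *Under Assumptions 1–2, the following hold.*

1) *The sequence $r_k$ is nonnegative and nonincreasing, and $\|G_k\|\le r_{\lfloor(k-1)/2\rfloor}$ for $k\ge1$. Hence $\sum_{k\ge1}\|G_k\|\le2n$ and $\sum_{k\ge0}\|G_k\|\le\gamma$.*
2) *Every plan satisfies $w_i=\sum_{k\ge0}G_k^Ty_{i+k}(x,w)$. Hence every admissible plan satisfies $\|w_i\|\le\beta$ for all $i$.*

*Proof:* 1) From $\hat C^T\hat C=I-\hat A^T\hat A$ we get $r_k=\|\hat C\hat A^k\|_F^2$, which is nonincreasing because $\|\hat A\|\le1$. From $UU^T\preceq I$ we get $\hat B\hat B^T\preceq I-\hat A\hat A^T$, so $\|\hat A^k\hat B\|_F^2\le r_k$. Thus $\|G_{i+j+1}\|\le\sqrt{r_ir_j}$, and taking $|i-j|\le1$ gives the envelope. Finally, $\sum_kr_k=\varphi(0)=n$ and $\|G_0\|\le1$.

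2) Multiplying by $U^T$ gives $\xi_i=\hat A^T\xi_{i+1}+\hat C^Ty_i$ and $w_i=\hat B^T\xi_{i+1}+\hat D^Ty_i$. Substitute the first relation repeatedly into the second. The remainder vanishes because $\hat A$ is Schur and $\xi$ is bounded by (4). Admissibility gives $\|y_i\|\le\kappa$, so $\|w_i\|\le\gamma\kappa$. ∎

Given a state $x$, a length $L$, weights $\chi_0,\dots,\chi_{L-1}\in(0,1]$, and a tolerance $\eta\in(0,1]$, define the following *truncated solve*. Run $\ell$ iterations of (8) with

- variables $\omega_i=w_i/\beta$ for $i<\min(L,N)$, all later $w_i$ being zero;
- rows $(c_j^Ty_i(x,w)-1)/\rho$ for $i<\min(L,N_c)$ and $j\le p$;
- cost coefficients $\theta_i=40\beta^2\chi_i/(\eta\ell)$.

Return the $N$-plan $\bar w=\beta\bar\omega$.

**Corollary 1.** *Let Assumptions 1–2 hold, let $w^*$ be any $N$-plan admissible for $x$, and let*

$$\ell\ge\bar\ell(L,\eta):=\left\lceil\frac{20\rho}{\eta}\ln\frac{2pL^2\beta^2}{\eta}\right\rceil. \tag{14}$$

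*Then $y_i(x,\bar w)\in(1+\eta)\mathcal Y$ for $i<L$, and $\sum_{i<L}\chi_i(\|\bar w_i\|^2-\|w_i^*\|^2)\le\eta$.*

*Proof:* By Lemma 1 and causality, the truncation $\omega^*$ of $w^*/\beta$ is feasible, and the row sums of $\bar E$ are at most $\beta\gamma/\rho=1$. Since $|g_j(\omega^*)|\le(\kappa+1)/\rho\le2/9$, we have $|g_j|\le5/2$ on $\Omega$. Thus Theorem 1 applies, and its first inequality is the cost claim.

Next, $q\le pL$, $\ell f(\omega^*)\le20L\beta^2/\eta$, and $\beta\ge3$. The logarithm in Theorem 1 is therefore at most the one in (14), which gives $\rho g_j(\bar\omega)\le\eta$. If $L>N_c$, the remaining stages follow from (6). ∎

## IV. Stability Analysis of the Coupled System

### A. A Uniform Look-Ahead Length

Taking $L=N_c$ in (14) leaves a logarithmic dependence on the horizon. Truncating the problem at the settling time would not remove it, since $A-BK$ can be arbitrarily slow. However, an $n$-state system has at most $n$ time scales, and we can truncate in a gap between them.

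**Lemma 2.** *Let Assumptions 1–2 hold. Given an integer $T\ge1$ and $\eta\in(0,1]$, put $\tau=\eta/(4\rho)$ and $M=M(\eta)=\lceil n/\tau^2\rceil$. There exists $L\in\{TM,TM^2,\dots,TM^{2n+1}\}$ such that*

$$\varphi(L/M)-\varphi(L)\le n\tau. \tag{15}$$

*For any such $L$, the weights $\chi_i=\min\{1,[L-i]_+/(L-L/M)\}$ satisfy*

$$\sum_{k=0}^i\|G_k\|\,|\chi_{i-k}-\chi_i|\le\frac{\eta}{2\beta}\qquad\forall i\ge0. \tag{16}$$

*Proof:* Let $\sigma_j(k)\in[0,1]$ be the $j$th largest singular value of $\hat A^k$. It is nonincreasing in $k$. The product of the $j$ largest singular values is submultiplicative [18], so

$$\sigma_j(Mk)^j\le\prod_{l\le j}\sigma_l(Mk)\le\prod_{l\le j}\sigma_l(k)^M\le\sigma_j(k)^M.$$

Consequently, $\sigma_j(k)^2\le1-\tau$ implies $\sigma_j(Mk)^2\le\exp(-\tau M/n)\le\tau$.

The sequence $t\mapsto\sigma_j(TM^t)^2$ can therefore fall by more than $\tau$ in at most two steps: the one in which it first reaches $[0,1-\tau]$, and the next. Among the first $2n+1$ steps, there is one in which none of the $n$ sequences falls by more than $\tau$. Summing over $j$ proves (15).

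Let $a=L/M$. The weights are $(L-a)^{-1}$-Lipschitz. By Lemma 1, the terms of (16) with $k\le2a$ contribute at most $4n/(M-1)$. This is at most $2n\tau$ because $\tau\le1/36$.

A term of (16) is nonzero only if $0\le i-k<L$, so at most $L$ terms remain. By monotonicity of $r_k$, they contribute at most

$$\sum_{k=2a+1}^{2a+L}r_{\lfloor(k-1)/2\rfloor}\le2\sum_{j=a}^{L-1}r_j=2\big(\varphi(a)-\varphi(L)\big)\le2n\tau.$$

The total is at most $4n\tau\le\eta/(2\beta)$. ∎

Condition (15) does not involve the state and can be checked offline. The next lemma shows that the first $T$ inputs of a truncated solve always have a good continuation.

**Lemma 3.** *Take $T,\eta,L,\chi$ as in Lemma 2, and $x,w^*,\bar w$ as in Corollary 1. There is an $N$-plan $w'$ with $w'_i=\bar w_i$ for $i<T$ such that*

$$y_i(x,w')\in(1+2\eta)\mathcal Y\quad\forall i\ge0,\qquad\|w'\|^2\le\|w^*\|^2+\eta.$$

*Proof:* Let $w'_i=\chi_i\bar w_i+(1-\chi_i)w_i^*$, and note that $\chi_i=1$ for $i<T$. Convexity and Corollary 1 give the cost bound. By (13),

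$$y_i(x,w')=\chi_iy_i(x,\bar w)+(1-\chi_i)y_i(x,w^*)+\sum_{k=0}^i(\chi_{i-k}-\chi_i)G_k(\bar w_{i-k}-w_{i-k}^*).$$

The sum of the first two terms lies in $(1+\eta)\mathcal Y$, because $\chi_i=0$ for $i\ge L$. Since $\|\bar w_j-w_j^*\|\le2\beta$, the last term has norm at most $\eta$ by (16). It therefore lies in $\eta\mathcal Y$. ∎

The plans $w^*$ and $w'$ appear only in the analysis and are never computed.

### B. Stability with a Plant-Independent Budget

Fix $\delta\in(0,1]$ and $h_0=1$. For $s\ge0$, define

$$k_s=2^s-1,\qquad \eta_s=\frac{\delta}{4(s+1)(s+2)},\qquad h_{s+1}=(1+2\eta_s)h_s.$$

Block $s$ consists of the $2^s$ samples $k_s\le k<k_{s+1}$. Choose $L_s$ and its weights by Lemma 2 with $T=2^s$ and $\eta=\eta_s$. The controller works as follows.

1. **Planning.** Let $\bar w^s$ be the truncated solve at $x_{k_s}/h_s$ with these data and $\bar\ell(L_s,\eta_s)$ iterations.
2. **Timing.** Compute $\bar w^0$ at sample $0$. For $s\ge1$, predict $x_{k_s}$ from $x_{k_{s-1}}$ and $\bar w^{s-1}$, and spread the iterations evenly over the $2^{s-1}$ samples $k_{s-1}<k\le k_s$.
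3. **Actuation.** During block $s$, apply (3) with $w_k=h_s\bar w^s_{k-k_s}$.
4. **Termination.** As soon as $\|x_k\|_P\le1$, use $w=0$ from then on.

**Theorem 2.** *Let Assumptions 1–2 hold, $\delta\in(0,1]$, and $N\in\{1,2,\dots,\infty\}$. There is an absolute constant $c$ such that the controller performs at most*

$$\ell^*\le c\,\frac{\kappa n^2}{\delta}\left(n\ln\frac{2\kappa n}{\delta}+\ln p\right) \tag{17}$$

*iterations at each sample, including the first. For every $x_0\in\Gamma_N$, its closed loop with the undisturbed plant (1) has the following properties.*

1) *$Cx_k+Du_k\le(1+\delta)\mathbf 1$ for all $k\ge0$.*
2) *$\sum_{k\ge0}(\|x_k\|_Q^2+\|u_k\|_R^2)\le(1+\delta)J_N(x_0)$.*
3) *$x_k\to0$, and the origin is asymptotically stable.*

*If $(1+\delta)x_0\in\Gamma_N$ and $h_0=1/(1+\delta)$ is used instead, then 3) holds and the constraints are satisfied exactly.*

*Proof:* *Budget.* By Lemma 2 and the timing rule, we may take

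$$\ell^*=\max_{s\ge0}\left\lceil2^{1-s}\,\bar\ell\big(2^sM(\eta_s)^{2n+1},\eta_s\big)\right\rceil.$$

For block $s$, the factor in front of the logarithm in (14) is $O(\kappa n^2(s+1)^2/\delta)$. The logarithm is $O(s+\ln p+n\ln(2\kappa n(s+1)/\delta))$. The factor $2^{1-s}$ absorbs the growth in $s$, which proves (17).

*Induction.* Ignore the termination rule for now. Let $w^0$ solve (5) at $x_0/h_0$. We claim that for each $s$ there is an $N$-plan $w^s$, admissible for $x_{k_s}/h_s$, with

$$\sum_{k<k_s}\|w_k\|^2+h_s^2\|w^s\|^2\le h_0^2\|w^0\|^2+\sum_{t<s}h_t^2\eta_t. \tag{18}$$

This holds for $s=0$. Given $w^s$, apply Lemma 3 at $x_{k_s}/h_s$ with $w^*=w^s$. The plan $h_sw'$ agrees with the inputs applied during block $s$. By linearity, all its outputs from $x_{k_s}$ lie in $h_{s+1}\mathcal Y$. In particular,

$$y_k\in h_{s+1}\mathcal Y\qquad\text{for }k_s\le k<k_{s+1}. \tag{19}$$

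Define $w_i^{s+1}=w'_{i+2^s}/(1+2\eta_s)$. This is an $N$-plan admissible for $x_{k_{s+1}}/h_{s+1}$, and

$$\sum_{k_s\le k<k_{s+1}}\|w_k\|^2+h_{s+1}^2\|w^{s+1}\|^2=h_s^2\|w'\|^2\le h_s^2(\|w^s\|^2+\eta_s).$$

This proves (18) for $s+1$.

*Conclusions.* Since $\sum_s\eta_s=\delta/4$, we have $h_s\le h_0\exp(\delta/2)\le h_0(1+\delta)\le2$. Thus (19) gives both constraint claims, and (18) gives $\sum_k\|w_k\|^2\le h_0^2\|w^0\|^2+\delta$. By (4), the total cost is finite, so $x_k\to0$. For $h_0=1$, the cost is at most $J_N(x_0)+\delta$.

Now restore the termination rule. By (4), it cannot increase the cost, and it keeps all later outputs in the unit ball, which lies in $\mathcal Y$. If $\|x_0\|_P\le1$, the LQR is used throughout. It is then optimal, and it makes the origin Lyapunov stable. Otherwise $J_N(x_0)>1$, and 2) follows. ∎

**Remark 1.** *For finite $N$, no matrix used in (8) is larger than the constraint matrix of (5). For $N=\infty$, the matrices are finite but grow from block to block, and the cost is within a factor $1+\delta$ of that of any admissible controller.*

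### C. Disturbances and Replanning at Every Sample

Suppose now that $x_{k+1}=Ax_k+Bu_k+d_k$. As in tube MPC [19], the preceding controller can be run on a nominal copy $\hat x$ of the plant, with the measured state used in (3). The error $x-\hat x$ then follows the LQR dynamics driven by $d$, and the violation at time $k$ is at most $\delta+\|x_k-\hat x_k\|_P$.

Alternatively, one can replan at every sample at the price of a logarithm of $N_c$. Let $N<\infty$, $\delta\in(0,1]$, and $\mu=(\beta^2N+1)/\delta^2$. Define

$$v(x,w)=\max_{i<N_c,\ j\le p}c_j^Ty_i(x,w)-1,$$

$$V(x,w)=\|x\|_P^2+\|w\|^2+\mu[v(x,w)-\delta]_+^2.$$

At each sample, run the truncated solve at $x_k$ with $L=N_c$, $\chi\equiv1$, $\eta=\delta$, and $\ell$ iterations. Following the safeguard of [10], compare its output with the shifted previous plan and the zero plan. Keep the one with least $V$, and apply its first element through (3) without saturation.

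**Theorem 3.** *Under Assumptions 1–2, this closed loop is globally input-to-state stable with respect to $d$ for every $\ell\ge1$. If $\ell\ge\bar\ell(N_c,\delta)$ and $x_k\in\Gamma_N$, then $Cx+Du\le(1+2\delta)\mathbf 1$ holds at time $k$ and until a disturbance next acts. If none acts, the remaining cost is at most $J_N(x_k)+\delta$.*

*Proof:* Let $V_k$ be the value of the selected plan. By (6), a nominal step followed by a shift does not increase $[v-\delta]_+$. By (4), it therefore lowers $V$ by at least $\|y_k\|^2$.

Also by (4), $\|y_i(x,0)\|\le\|x\|_P$. Hence $\sqrt V$ is $\sqrt{1+\mu}$-Lipschitz in $x$ for the $P$-norm. Comparison with the zero plan gives $\|x_k\|_P^2\le V_k\le(1+\mu)\|x_k\|_P^2$. It follows that

$$\sqrt{V_{k+1}}\le\left(1-\frac{\lambda^-(Q)}{(1+\mu)\lambda^+(P)}\right)^{1/2}\sqrt{V_k}+\sqrt{1+\mu}\,\|d_k\|_P,$$

which proves input-to-state stability.

Under the additional hypotheses, Corollary 1 gives $V_k\le J_N(x_k)+\delta$, and the decrease of $V$ gives the cost claim. By Lemma 1, $V_k-\|x_k\|_P^2\le\beta^2N+\delta\le\mu\delta^2$. The left side does not increase along nominal steps, so $v\le2\delta$ along them. ∎

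## V. Examples

### A. Size of the Constants

For the pendulum in [1], with angles in radians, $\kappa\approx63$. The budget (14) at 1% tolerance then exceeds $10^8$, far above the 2500 iterations observed there with the CLP. Our bounds establish uniformity over plants and are too conservative to serve as tuning rules.

### B. Influence of the Optimizer

The CLP alone does not yield such bounds. Let $g(w)=Ew+b$ now list the unscaled rows $c_j^Ty_i(x,w)-1$ of (5). The method of [1], with separate step sizes, reads

$$w^+=(1-\alpha_p)w-\alpha_pE^T\lambda,\qquad\lambda^+=[(1-\alpha_d\epsilon)\lambda+\alpha_dg(w)]_+. \tag{20}$$

Assume $0<\alpha_p\le1$, $\epsilon>0$, and $0<\alpha_d\le1/\epsilon$, and start from $(w,\lambda)=(0,0)$.

**Proposition 1.** *For every sufficiently large integer $d$, there is a stable single-input plant with $n=4d+1$, $Q=I$, $R=1$, $\mathcal Y=[-2,1]^{n+1}$, $N=16^d$, and a state $x_0\in\Gamma_N$ with the following properties. Put $\Lambda=\exp(d/8)/(32\gamma^2)$.*

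1) *If $\alpha_p\alpha_d\ell^2\le\Lambda$, the plan obtained after $\ell$ iterations of (20) at $x_0$ violates a constraint by at least $1/4$.*
2) *If $\epsilon\ge1/\Lambda$, the time-distributed closed loop violates a constraint by at least $1/4$ for every $\ell$, whether or not the warm start is shifted.*

*Proof:* *Construction.* Let $T=4^d$ and $\vartheta=2^{-1/T}$. Define

$$\sigma_k=\frac1d\sum_{j=1}^d\cos\frac{2\pi k}{2^j},\qquad s_k=6(\vartheta^k-\vartheta^{2k})\sigma_k.$$

The signal $s_k$ is a linear output of an autonomous state $z\in\mathbb R^{4d}$. This state consists of planar rotations by $2\pi/2^j$, scaled by $\vartheta$ or $\vartheta^2$, each started at $(1/2,0)$. Add the scalar state $\zeta_{k+1}=\vartheta\zeta_k+2(1-\vartheta)u_k$ with $\zeta_0=0$, and use the coordinates $x=(\zeta+s,z)$.

The input $u_k=-\vartheta^{2k+1}$ makes the first coordinate equal to $(\vartheta^k-\vartheta^{2k})(6\sigma_k-2)\in[-2,1]$. Its cost from time $N=T^2$ on is below $1$ for large $d$. Hence $\|x_N\|_P\le1$ and $x_0\in\Gamma_N$.

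*Small plans.* The $z$-entries of $G_k$ vanish. Its first entry $G_k^1$ is the convolution of its $u$-entry with the sequence $2(1-\vartheta)\vartheta^{k-1}$, $k\ge1$. Lemma 1 therefore gives $|G_k^1|\le1.4\gamma/T$.

By Lemma 1, the plan producing $u\equiv0$ is $w_i^\circ=\sum_kG_k^1s_{i+k}$. Each oscillation in $s$ contributes a geometric series whose denominator has modulus at least $\sin(2\pi/2^d)$. Summing these series gives $|w_i^\circ|\le6\gamma2^{-d}$, which is at most $1/(8\gamma)$ for large $d$.

Call a plan *small* if $\sup_i|w_i|\le1/(8\gamma)$. Its outputs are within $1/4$ of those for $u\equiv0$. Since $s_T=3/2$, it violates a constraint at time $T$ by at least $1/4$.

A small plan can violate only the upper bound on the first coordinate, and by at most $3/4$. Such a violation requires $s_k>3/4$, hence $k<3T$ and $\sigma_k>1/2$. For $k$ uniform modulo $2^d$, the cosines in $\sigma_k$ are martingale differences with respect to $k\bmod2^j$. Azuma's inequality bounds the fraction of times with $\sigma_k>1/2$ by $\exp(-d/8)$. The violations of a small plan thus sum to at most $\frac94T\exp(-d/8)$.

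*Iteration.* While the iterates are small, $\lambda$ is supported on the upper-bound rows of the first coordinate. After $t$ iterations, (20) gives

$$\|\lambda\|_1\le\tfrac94T\exp(-d/8)\min(\alpha_dt,1/\epsilon),$$

$$\sup_i|w_i|\le4\gamma\exp(-d/8)\min(\alpha_p\alpha_dt^2,1/\epsilon).$$

Under either hypothesis, the last bound is at most $1/(8\gamma)$, so the iterates remain small by induction. In closed loop, apply the same argument to the past applied values of $w$ followed by the current plan. Shifting increases neither $\|\lambda\|_1$ nor $\sup_i|w_i|$. ∎

On the same plants, Theorem 2 meets any fixed tolerance with $O(n^{7/2}\ln n)$ iterations per sample.

## VI. Conclusion

For nominal linear MPC with bounded polyhedral constraints and positive definite weights, one first-order iteration budget gives stability, constraint satisfaction to a prescribed tolerance, and near-optimal cost for all stabilizable plants of a given order and all horizons. The Closed-Loop Paradigm removes the dependence on the plant once the optimizer is matched to the maximum norm. Truncating between time scales and distributing the work over time removes the dependence on the horizon. We have not shown that the exponents of $n$ and $1/\delta$ in (17) are optimal, and we do not know whether the logarithm of $N_c$ in Theorem 3 is necessary.
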